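# Coalition bidding in online auctions: a short analysis via square roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Baudry, Richard, Cherifa, Calauzènes and Perchet (NeurIPS 2024) study a coalition that repeatedly chooses how many of its $N$ members to send to a second-price auction. Their results rest on a concentration theorem for estimating the reward of one coalition size from the winning bids observed at another. We give an elementary proof of this theorem in under a page. It has three steps: **1.** the reward is Lipschitz in the *square root* of the distribution function of the observations, **2.** the square root of a binomial variable is sub-Gaussian, and **3.** Jensen's inequality carries this property through an integral. The resulting bound is stronger than the original. It has no term growing with the coalition size, which answers a question left open by these authors. We also reprove the constant-regret guarantees of their algorithms Local-Greedy (`LG`) and Greedy-Grid (`GG`), where the new bound removes the hidden polynomial factors in $N$.

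## 1 Introduction

A platform that buys advertising space for several campaigns may have to decide how many of them enter an auction before it knows their values. More entrants win more often, but they also bid against each other. Baudry et al. [1] model this trade-off as a bandit problem in which each arm carries information about nearby arms. Their central theorem quantifies this information, and their regret bounds are built on it. The purpose of this paper is to prove that theorem simply.

**Problem statement** At round $t$, a decision maker sends $n_t\in[N]=\{1,\dots,N\}$ bidders to a second-price auction against $p$ competitors. We take $N\ge2$ and, as in [1], $p\ge4$.

**Assumption 1.** *Bids are truthful, and values are i.i.d. on $[0,1]$ with an unknown c.d.f. $F$.*

If one of its members wins, the coalition gains the difference between the two highest values. Let $r(n)$ be the expected gain of *arm* $n$, let $n^\star$ maximize $r$, and set $\Delta_n=r(n^\star)-r(n)\in[0,1]$. The regret is
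$$\mathcal R_T=\mathbb E\sum_{t\le T}\Delta_{n_t}.$$
We write $\Delta_{\max}$ for the largest gap, $\Delta_{\min}$ for the smallest positive gap, and $\Delta=\min_{n<N}|r(n+1)-r(n)|$.

We use the feedback model of [1, Section 3]: each play of arm $k$ reveals an independent winning bid, with c.d.f. $F^{k+p}$. When lost auctions reveal nothing, a play stands for repeating the arm until it wins [1, Appendix C.1].

**Related works** The only earlier proof of the concentration theorem that we know of is [1, Appendix B]. It discretizes an integral, separates three ranges of values of $F$, and takes a union bound over the discretization points. It then treats the errors according to their sign.

The tools we use instead are classical. The square root is the variance-stabilizing transformation for counts [2], and Okamoto [3] proved sub-Gaussian tail bounds for the square root of a binomial variable. Lemma 3 below is a variant of his inequalities, with a direct proof. Related bounds in Hellinger distance appear in [4]. Combining continuity of a functional with concentration of the empirical c.d.f. is also a standard scheme, which Prashanth and Bhat [5] develop for the distance $\int|\widehat G-G|$. Our observation is that the present problem becomes easy in the distance $\int|\sqrt{\widehat G}-\sqrt G|$.

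The estimator and both algorithms come from [1], which draws on unimodal bandits [6] and successive elimination [7]. Bounded regret in structured bandits was studied earlier, for instance in [8]. Our proofs do not invoke any result from these works.

Table 1: Comparison of guarantees. Here $m$ is the sample size and $\Lambda'=\log(2\lceil n\sqrt m\rceil/\delta)$. The remaining notation is defined in Section 3.

| Quantity | Baudry et al. [1] | This paper |
|---|---|---|
| Estimation error | $33\sqrt{\Lambda'/m}+100\,n\,(\Lambda'/m)^{\frac{n+p-1}{k+p}}$ | $12\sqrt{\log(3/\delta)/m}$ |
| Regret of `LG` | $\sum_n\widetilde{\mathcal O}_N(\Delta_n/\Delta^2)$ | $\widetilde{\mathcal O}(\Delta_{\max}/\Delta^2)$ |
| Regret of `GG` | Equation (5) | $\widetilde{\mathcal O}\big(\sum_{n\in(\mathcal S\cup\mathcal B^\star)\setminus\{n^\star\}}1/\Delta_n\big)$ |

**Outline and contributions** Section 2 contains our main contribution, a complete proof of a strengthening of [1, Theorem 1]. Section 3 states the resulting regret bounds, which correspond to Theorems 2 and 3 of [1] and are proved in Appendix A. Appendix B covers `GG` when it is run with the original confidence intervals.

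## 2 Estimating the reward function on the square-root scale

### 2.1 The expected reward

We first rederive the formula of [1, Lemma 1].

**Lemma 1.** *For every $n\in[N]$, $\ r(n)=n\int_0^1\big(F(x)^{n+p-1}-F(x)^{n+p}\big)\,\mathrm dx$.*

*Proof.* The gain is the length of the set of $x\in[0,1]$ such that exactly one bidder has a value above $x$, and this bidder belongs to the coalition. A given $x$ lies in this set with probability $n(1-F(x))F(x)^{n+p-1}$. Integrate over $x$. $\square$

### 2.2 The estimator

The *estimation neighborhood* of arm $n$ is
$$\mathcal V(n)=\Big\{k\in[N]:\ \tfrac12(n+p)\le k+p\le\tfrac32(n+p-1)\Big\}.$$
Fix $k\in\mathcal V(n)$. Let $G=F^{k+p}$, and let $\widehat G$ be the empirical c.d.f. of $m$ independent samples from $G$. The *simple estimate* $\widehat r_{k,m}(n)$ of [1] replaces $F$ by $\widehat G^{1/(k+p)}$ in Lemma 1. Set
$$\phi(v)=n\,(v^{c}-v^{c+\eta}),\qquad c=\frac{2(n+p-1)}{k+p}\ge\frac43,\qquad \eta=\frac2{k+p}.$$
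Then
$$r(n)=\int_0^1\phi\Big(\sqrt{G(x)}\Big)\mathrm dx,\qquad \widehat r_{k,m}(n)=\int_0^1\phi\Big(\sqrt{\widehat G(x)}\Big)\mathrm dx.\tag{1}$$

### 2.3 Concentration of the estimator

**Theorem 1** (Sub-Gaussian concentration). *For every $F$, $n\in[N]$, $k\in\mathcal V(n)$, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\widehat r_{k,m}(n)-r(n)|\ \le\ \frac{6n}{k+p}\sqrt{\frac{\log(3/\delta)}m}\ \le\ 12\sqrt{\frac{\log(3/\delta)}m}.\tag{2}$$

The proof uses one deterministic lemma and one probabilistic lemma.

**Lemma 2.** *The function $\phi$ is $\frac{3n}{k+p}$-Lipschitz on $[0,1]$.*

*Proof.* For $v\in(0,1]$,
$$\phi'(v)/n=c\,v^{c-1}(1-v^\eta)-\eta\,v^{c+\eta-1}$$
is a difference of two nonnegative terms. The second is at most $\eta$. Since $1-v^\eta\le\eta\log(1/v)$ and $v^{c-1}\log(1/v)\le\frac1{e(c-1)}$, the first is at most $\frac{c\,\eta}{e(c-1)}\le\frac{4\eta}e$. Hence $|\phi'|\le\frac32n\eta$. $\square$

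**Lemma 3.** *If $X$ is binomial with mean $\mu$ and $z>0$, then $\mathbb E\,e^{z|\sqrt X-\sqrt\mu|}\le3e^{z^2}$.*

*Proof.* Let $D=|\sqrt X-\sqrt\mu|$ and $\lambda=z/\max(z,\sqrt\mu)\le1$. If $D\ge z$, then $\sqrt X+\sqrt\mu\ge\max(z,\sqrt\mu)$, so
$$zD\le\lambda D(\sqrt X+\sqrt\mu)=\lambda|X-\mu|.$$
Thus, in all cases,
$$e^{zD}\le e^{z^2}+e^{\lambda(X-\mu)}+e^{-\lambda(X-\mu)}.$$
Finally, $\mathbb E\,e^{\pm\lambda(X-\mu)}\le\exp\big(\mu(e^{\pm\lambda}-1\mp\lambda)\big)\le e^{\mu\lambda^2}\le e^{z^2}$, because $e^y\le1+y+y^2$ for $|y|\le1$. $\square$

*Proof of Theorem 1.* Let $z=\sqrt{\log(3/\delta)}$ and
$$Z=\int_0^1\Big|\sqrt{m\widehat G(x)}-\sqrt{mG(x)}\Big|\,\mathrm dx.$$
By (1) and Lemma 2, the estimation error is at most $\frac{3n}{k+p}\cdot\frac Z{\sqrt m}$. For each $x$, the variable $m\widehat G(x)$ is binomial with mean $mG(x)$. Jensen's inequality and Lemma 3 therefore give
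$$\mathbb E\,e^{zZ}\le\int_0^1\mathbb E\,e^{z|\sqrt{m\widehat G(x)}-\sqrt{mG(x)}|}\,\mathrm dx\le3e^{z^2}.$$
By Markov's inequality, $\mathbb P(Z>2z)\le3e^{-z^2}=\delta$. This proves the first inequality in (2). The second holds because $n\le2(k+p)$. $\square$

**Discussion** Theorem 1 of [1] bounds the same error, under the same hypotheses, by
$$\beta_{k,n}\sqrt{\frac{\Lambda'}m}+n\,\xi_{k,n,F}\Big(\frac{\Lambda'}m\Big)^{\frac{n+p-1}{k+p}},\qquad\Lambda'=\log\frac{2\lceil n\sqrt m\rceil}\delta,\tag{3}$$
with $\beta_{k,n}\le33$ and $\xi_{k,n,F}\le100$ for $m\ge4$. Since $\log(3/\delta)\le1.6\log(2/\delta)\le1.6\,\Lambda'$, inequality (2) gives (3) for every $m\ge1$ with
$$\beta_{k,n}=\frac{8n}{k+p}\le16,\qquad\xi_{k,n,F}=0.$$
Lemma 3 of [1] reduces the factor $n$ in (3) to a logarithm when $F^{-1}$ is Lipschitz, and the general case is left open there. Theorem 1 removes the whole second term for every $F$.

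The square root helps because $u\mapsto\phi(\sqrt u)$ can have infinite slope at $0$, which is where $\widehat G$ fluctuates least. On the square-root scale both the slope and the fluctuations are uniformly bounded, so small values of $G$ need no separate treatment.

## 3 Bandit algorithms

**Assumption 2.** *The maximizer $n^\star$ is unique, and $r$ is nondecreasing up to $n^\star$ and nonincreasing afterwards.*

### 3.1 Local-Greedy and Greedy-Grid

Call two arms *adjacent* if each lies in the estimation neighborhood of the other. For $n\le k$, this means $k\le g(n):=\lfloor(3n+p-3)/2\rfloor$. The function $g$ is increasing, and $g(n)\ge3n/2$ because $p\ge4$. In particular, the arms adjacent to a given arm form an interval.

**Reference grid** The grid $\mathcal S=\{s_1<\dots<s_{K+1}=N\}$ is defined by $s_1=1$ and $s_{i+1}=g(s_i)\wedge N$. It has $K\le\lceil\log_{3/2}N\rceil$ *cells* $[s_i,s_{i+1}]$, and any two arms of a cell are adjacent.

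Let $v^-(n)$ and $v^+(n)$ be the nearest grid arms strictly below and above $n$, or $0$ and $N+1$ if there are none. The *bin* $\mathcal B(n)$ consists of the arms strictly between them, and $\mathcal B^\star=\mathcal B(n^\star)$.

Let $m_k(t)$ be the number of plays of $k$ before round $t$. Set $\delta_t=N^{-2}t^{-3}$ and $\Lambda_t=\log(3/\delta_t)$. Both algorithms start with $n_1=1$.

**Algorithm 1: Local-Greedy.** Let $\alpha=(1+\log_{3/2}N)^{-1}$. At round $t\ge2$, the leader is $\ell=n_{t-1}$.

1. If $m_\ell(t)\le\alpha t$, repeat $\ell$.
2. Otherwise, play the arm $n$ adjacent to $\ell$ that maximizes $\widehat r_{\ell,m_\ell(t)}(n)$.

**Algorithm 2: Greedy-Grid.** At round $t\ge2$, the leader of arm $n$ is the most played arm sharing a cell with $n$. The $m$ samples of this leader give an estimate $\widehat r(n)$ and the interval
$$[L_n,U_n]=\widehat r(n)\pm12\sqrt{\Lambda_t/m},\tag{4}$$
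which is $\mathbb R$ if $m=0$. Let $i_t$ maximize $L_n$. Let $J_t$ be the largest interval of arms containing $i_t$ on which $U_n\ge L_{i_t}$, and set $\mathcal C_t=J_t\cap\mathcal S$.

1. If $n_{t-1}\in\mathcal B(i_t)\setminus\mathcal S$ and $m_{n_{t-1}}(t)\le\alpha t$, with $\alpha=1/4$, repeat $n_{t-1}$.
2. Otherwise, if $\mathcal C_t\ne\varnothing$, play round robin: take the first arm of $\mathcal C_t$ that follows the last played grid arm in cyclic order.
3. Otherwise, play the arm of $\mathcal B(i_t)$ with the largest estimate.

**Remark 1** (Conventions). The pseudocode of [1] differs from the analysis there in three places. We follow the analysis in each, and make no claim about other readings.

- Algorithm 1 of [1] maximizes over $n\in\mathcal V(\ell)$. Its analysis applies the concentration theorem to these arms, which also requires $\ell\in\mathcal V(n)$. We impose both conditions.
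- Grid arms are exempt from forced repetition, as stated in [1, Appendix C.4, Case 1].
- The test on $\mathcal C_t$ is printed in reverse in Algorithm 2 of [1]. We follow the accompanying text.

### 3.2 Regret upper bounds

**Notation** The symbol $\mathcal O$ hides absolute constants, and $\widetilde{\mathcal O}(x)$ also hides logarithms of $x$ and $N$. The bounds of [1] use the weaker notation $\widetilde{\mathcal O}_N(x)=\widetilde{\mathcal O}\big((N^6\vee x)\wedge N^2x\big)$.

**Theorem 2** (Local-Greedy). *Under Assumption 2, if $\Delta>0$, the regret of `LG` satisfies*
$$\mathcal R_T=\mathcal O\Big(\frac{\Delta_{\max}}{\Delta^2}\,\log N\,\log\frac N\Delta\Big).$$
*If all arms are adjacent, then $\mathcal R_T=\widetilde{\mathcal O}\big(\Delta_{\min}^{-1}\wedge\sqrt T\big)$, with no need for Assumption 2 or $\Delta>0$.*

*Proof sketch (full proof in Appendix A.2).* All confidence bounds hold after a random time with mean at most $3$. Once the errors are below $\Delta/2$, any $K$ consecutive greedy choices lead to $n^\star$. $\square$

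**Theorem 3** (Greedy-Grid). *Let $\mathcal A=(\mathcal S\cup\mathcal B^\star)\setminus\{n^\star\}$ and $\Gamma=\sum_{n\in\mathcal A}1/\Delta_n$. Under Assumption 2, the regret of `GG` satisfies*
$$\mathcal R_T=\mathcal O\Big(\Gamma\log\big(N(T\wedge\Delta_{\min}^{-1})\big)\Big)\quad\text{and}\quad\mathcal R_T=\mathcal O\Big(\sqrt{(K+|\mathcal B^\star|)\,T\log(NT)}\Big).$$

*Proof sketch (full proof in Appendix A.3).* After the same random time, $J_t$ always contains $n^\star$, so samples accumulate next to $n^\star$. We count the rounds whose gap is at least $\varepsilon$, and integrate over $\varepsilon$. $\square$

**Discussion** Theorem 2 implies the bound $\sum_n\widetilde{\mathcal O}_N(\Delta_n/\Delta^2)$ of [1, Theorem 2]. It also implies the bounds $\sum_{n\ne n^\star}\widetilde{\mathcal O}_n(1/\Delta_n)$ and $\widetilde{\mathcal O}(\sqrt{NT})$ given there for a single neighborhood.

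The gap-dependent bound of [1, Theorem 3], with the neighbors of $n^\star$ taken in the grid as in its proof, is
$$\widetilde{\mathcal O}_N\Bigg(\sum_{n\in\mathcal B^\star\setminus\{n^\star\}}\frac1{\Delta_n}+\sum_{n\in\mathcal S\setminus\{n^\star\}}\frac{\log T}{\Delta_n}\wedge\frac{\Delta_n}{\Delta_{v_n}^2}\Bigg),\tag{5}$$
where $v_n$ is whichever of $v^\pm(n^\star)$ lies on the side of $n$. Unimodality gives $\Delta_{v_n}\le\Delta_n$, so for $T\ge3$ the expression in parentheses is at least $\Gamma$. Moreover, one of $n^\star\pm1$ has gap $\Delta_{\min}$ and belongs to $\mathcal A$, so $\Gamma\ge1/\Delta_{\min}$. Our first bound is therefore $\widetilde{\mathcal O}(\Gamma)$, and it implies (5). Appendix B proves (5) for the original, wider intervals as well.

## 4 Conclusion

The concentration theorem of [1] follows from one derivative estimate, one exponential moment bound and Jensen's inequality. The argument gives confidence intervals whose width is independent of $F$ and of the coalition size, and the regret bounds improve accordingly. We have not optimized the constants or measured the effect of the narrower intervals on `GG` in practice.

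## A Regret analysis

### A.1 Auxiliary results

Attach to each arm $k$ an infinite i.i.d. sequence of observations, and compute $\widehat r_{k,m}$ from the first $m$ of them. Call round $t$ *bad* if
$$|\widehat r_{k,m}(n)-r(n)|>\frac{6n}{k+p}\sqrt{\Lambda_t/m}$$
for some $n\in[N]$, $k\in\mathcal V(n)$ and $m\le t$. Let $\sigma$ be the supremum of the bad rounds, with $\sigma=1$ if there are none. The following standard last-exit argument is the only probabilistic step of this appendix.

**Lemma 4.** $\mathbb E\,\sigma\le3$.

*Proof.* Let $t\ge2$. If $\sigma\ge t$, then some triple $(n,k,m)$ violates the first inequality of (2) at level $\delta_{t\vee m}$. A union bound gives
$$\mathbb P(\sigma\ge t)\le\sum_{m\ge1}(t\vee m)^{-3}\le\tfrac32\,t^{-2}.$$
Sum over $t$. $\square$

Call a round a *decision* if it does not use rule 1, and let $d(t)$ be the last decision up to and including round $t$. If $d(t)<t$, then $t-d(t)\le m_{n_t}(t)\le\alpha t$. Hence, for both algorithms,
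$$n_t=n_{d(t)}\qquad\text{and}\qquad d(t)\ge(1-\alpha)t.\tag{6}$$
We also use that, for $y\ge1$,
$$t\le y\Lambda_t\ \Longrightarrow\ t=\mathcal O\big(y\log(Ny)\big).\tag{7}$$
Indeed, $\Lambda_t=\mathcal O(N\sqrt t)$ first gives $t=\mathcal O(N^2y^2)$, which we substitute back into $\Lambda_t$.

### A.2 Proof of Theorem 2

As in [1], we look back over the last $K$ decisions. Note that $\alpha\le1/2$ and $K\le1/\alpha$, so $(1-\alpha)^K\ge1/4$.

Fix $t\ge8(\sigma+K)$, and set $u_1=d(t)$ and $u_{j+1}=d(u_j-1)$. By (6) and induction, for $j\le K$,
$$u_j\ge(1-\alpha)^jt-(j-1)>t/8>\sigma.$$
At each of these $K$ decisions, the leader has more than $\alpha t/8$ samples. All the estimates being compared thus have error at most
$$e_t=12\sqrt{8\Lambda_t/(\alpha t)}.$$

**General case** Suppose $2e_t<\Delta$. By unimodality, the best arm of any interval is the one closest to $n^\star$, and it beats the others by at least $\Delta$. Each of the $K$ decisions therefore selects the adjacent arm closest to $n^\star$. It either selects $n^\star$ or moves towards $n^\star$ at least as far as the next grid arm. Since there are $K$ cells, $n_t=n^\star$.

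A suboptimal play at round $t$ thus requires $t<8(\sigma+K)$ or $2e_t\ge\Delta$. By Lemma 4 and (7), the expected number of such rounds is $\mathcal O\big(\alpha^{-1}\Delta^{-2}\log(N/\Delta)\big)$. Each costs at most $\Delta_{\max}$.

**Single neighborhood** Here decision $u_1$ compares $n_t$ with $n^\star$, so $\Delta_{n_t}\le2e_t$. By (7), this forces $\Delta_{n_t}=0$ beyond some $\tau=\widetilde{\mathcal O}(\Delta_{\min}^{-2})$. Hence
$$\mathcal R_T\le8(3+K)+\sum_{t\le T\wedge\tau}2e_t=\widetilde{\mathcal O}\big(\sqrt{T\wedge\tau}\big).\qquad\square$$

### A.3 Proof of Theorem 3

Let $h_t(\varepsilon)=48^2\Lambda_t/\varepsilon^2$ for $\varepsilon\in(0,1]$. We use the following property of the intervals.

> **(P)** At a round $t>\sigma$, each $[L_n,U_n]$ contains $r(n)$ and its estimate. Its length is less than $\varepsilon/2$ if the leader of $n$ has more than $h_t(\varepsilon)$ samples.

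Like [1], we track the samples collected next to $n^\star$. Let $I=\{n^\star\}$ if $n^\star\in\mathcal S$, and let $I$ be the cell containing $n^\star$ otherwise. Set $M(t)=\max_{k\in I}m_k(t)$. Each arm of $I$, and each of the arms $n^\star\pm1$, shares a cell with all of $I$. Its leader therefore has at least $M(t)$ samples.

**Lemma 5** (Decisions after $\sigma$). *Let $t>\sigma$ be a decision, and let $n=n_t$.*

*(a) If $\mathcal C_t=\varnothing$, then $n\in\mathcal B^\star\subset I\setminus\mathcal S$. Otherwise, $n\in\mathcal S$ and $\mathcal C_t$ meets $I$.*

*(b) Suppose $n\ne n^\star$. Then $M(t)\le h_t(\Delta_n)$ if $n\notin\mathcal S$, and $m_n(t)\wedge M(t)\le h_t(\Delta_n)$ if $n\in\mathcal S$. In both cases, $M(t)\le h_t(\Delta_{\min})$.*

*Proof.* Every $j$ between $i_t$ and $n^\star$ satisfies $U_j\ge r(j)\ge r(i_t)\ge L_{i_t}$, so $n^\star\in J_t$. If $J_t$ contains no grid arm, then $i_t$ and $n^\star$ are interior to the same cell, and $\mathcal B(i_t)=\mathcal B^\star$. Otherwise, the grid arm of $J_t$ closest to $n^\star$ lies in $I$. This proves (a).

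For (b) we use the usual comparison of intervals [9]. If $j\ne n^\star$ and $U_j\ge L_{n^\star}$, then the intervals of $j$ and $n^\star$ have total length at least $\Delta_j$. By (P), one of their two leaders has at most $h_t(\Delta_j)$ samples.

If $n\notin\mathcal S$, this applies to $j=n\in I$, because $U_n\ge\widehat r(n)\ge\widehat r(n^\star)\ge L_{n^\star}$. If $n\in\mathcal S$, it applies to every $j\in J_t\setminus\{n^\star\}$. Take first $j=n$, whose leader has at least $m_n(t)$ samples, and then $j=n^\star\pm1$ on the side of $n$. $\square$

Let $m'_n(t)$ count the plays of $n$ in rounds strictly between $2\sigma$ and $t$. By (6), all these plays stem from decisions covered by Lemma 5. In particular, $m'_n(t)=0$ outside $\mathcal A\cup\{n^\star\}$.

**Balance between arms** We claim that, for all $n$ and $t$,
$$m'_n(t)\le2M(t)+1.\tag{8}$$
This is clear for $n\in I$. By Lemma 5(a), the only other case to consider is $n\in\mathcal S\setminus I$. The set $I\cap\mathcal S$ is a block of at most two consecutive grid arms. After $\sigma$, the round robin cannot skip this block, again by Lemma 5(a). So the block is played between any two plays of $n$, which gives (8).

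**Counting rounds with a large gap** Fix $T$ and write $h=h_T$. Define
$$Q(\varepsilon)=\big|\{t\le T:\Delta_{n_t}\ge\varepsilon\}\big|,\qquad H(\varepsilon)=\sum_{n\in\mathcal A}h(\varepsilon\vee\Delta_n).$$
We show that
$$Q(\varepsilon)=\mathcal O\big(\sigma+H(\varepsilon)\big).\tag{9}$$
Both $Q$ and $H$ are constant on $(0,\Delta_{\min}]$, so we may take $\varepsilon\ge\Delta_{\min}$. Then $h(\varepsilon)\le H(\varepsilon)$, because $\mathcal A$ contains an arm with gap $\Delta_{\min}$.

For a grid arm $n\ne n^\star$, Lemma 5(b) and (8), applied at its last play in $(2\sigma,T]$, give
$$m'_n(T+1)\le2h(\Delta_n)+2\le4h(\Delta_n).\tag{10}$$
Let $u\le T$ be the last round with $M(u)\le h(\varepsilon)$. Suppose an off-grid arm with gap at least $\varepsilon$ is played at $t\in(2\sigma,T]$. Then $d(t)\le u$ by Lemma 5(b), so $t\le4u/3$ by (6). Together with (10), this gives
$$Q(\varepsilon)\le2\sigma+4H(\varepsilon)+4u/3.$$
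It remains to bound $u\le1+2\sigma+\sum_nm'_n(u)$. There are three kinds of terms.

- The optimal arm contributes at most $M(u)\le h(\varepsilon)$.
- A grid arm $n\neq n^\star$ contributes at most $4h(\varepsilon\vee\Delta_n)$, by (8) and (10).
- Let $n\ne n^\star$ be an off-grid arm whose last play in $(2\sigma,u)$ is at round $t_n$. Since $n\in I$, it contributes at most
$$M(t_n+1)=M(d(t_n))+\big[M(t_n+1)-M(d(t_n))\big].$$
The first term is at most $h(\varepsilon\vee\Delta_n)$, by Lemma 5(b) and the choice of $u$. The time intervals $[d(t_n),t_n]$ are disjoint for distinct arms, so the bracketed increments sum to at most $M(u)\le h(\varepsilon)$.

Thus $u\le1+2\sigma+6H(\varepsilon)$, which proves (9).

Since $\mathcal R_T=\mathbb E\int_0^1Q(\varepsilon)\,\mathrm d\varepsilon$ and $Q\le T$, Lemma 4 gives
$$\mathcal R_T=\mathcal O\Big(1+\int_0^1\big(T\wedge H(\varepsilon)\big)\,\mathrm d\varepsilon\Big).\tag{11}$$
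Now $\int_0^1(\varepsilon\vee\Delta_n)^{-2}\mathrm d\varepsilon\le2/\Delta_n$, and $\int_0^\infty(T\wedge y\varepsilon^{-2})\,\mathrm d\varepsilon=2\sqrt{yT}$ for $y>0$. Therefore
$$\mathcal R_T=\mathcal O(\Lambda_T\Gamma)\qquad\text{and}\qquad\mathcal R_T=\mathcal O\big(\sqrt{|\mathcal A|\,\Lambda_TT}\big).\tag{12}$$
The second estimate is the gap-free bound of the theorem.

**Removing the horizon** At a suboptimal decision $t>4\sigma$, inequality (8) and Lemma 5(b) give
$$t\le1+2\sigma+N\big(2h_t(\Delta_{\min})+1\big),\qquad\text{so}\qquad t\le8N\,h_t(\Delta_{\min}).$$
By (6) and (7), there is a deterministic integer $\tau$, bounded by a polynomial in $N/\Delta_{\min}$, such that no suboptimal arm is played after round $6\sigma\vee\tau$. Hence $\mathcal R_T\le\mathcal R_{T\wedge\tau}+18$. Applying (12) at horizon $T\wedge\tau$ completes the proof. $\square$

## B Greedy-Grid with the original confidence intervals

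Write $q=k+p$, $a=(n+p-1)/q$, $b=(n+p)/q$ and $\nu=\lceil n\sqrt m\rceil-1$. The intervals of [1, Equations (21) and (22)] extend on the two sides of the estimate by
$$m^{-1/2}+\beta^\pm\sqrt{\Lambda'/m}+n\,\widehat\xi^\pm(\Lambda'/m)^a.$$
Here $\Lambda'$ is as in (3) with $\delta=\delta_t$, the data-dependent factors satisfy $0\le\widehat\xi^\pm\le128$, and
$$\beta^+=6\sqrt3\Big[\frac nq\Big(\frac1{2b-1}+\frac13\Big)+\frac n{2\nu}\Big],\qquad\beta^-=4\sqrt3\Big[\frac nq\Big(\frac1{2b-1}+\frac{2^a}4\Big)+\frac n{2\nu}\Big].$$
We take the interval to be $\mathbb R$ when $\nu=0$. Otherwise, $\Lambda'\ge\Lambda_t$.

**Validity** Since $b\le2$, we have $\beta^+\ge4\sqrt3\,n/q$. Since $a\le2$ and $q\ge5$,
$$2^a\ge(e\log2)\,a\ge2a-\tfrac35\ge2b-1.$$
The inequality $1/y+y/4\ge1$ then gives $\beta^-\ge4\sqrt3\,n/q$. Both constants exceed $6n/q$, so these intervals contain $r(n)$ at every round $t>\sigma$.

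**Regret** For $4\le m\le t$, we have $\beta^\pm=\mathcal O(1)$ and $\Lambda'=\mathcal O(\Lambda_t)$. As $a\ge2/3$, property (P) holds with
$$h_t(\varepsilon)=C\Lambda_t\big(\varepsilon^{-2}+(N/\varepsilon)^{3/2}\big)$$
for an absolute constant $C$. The proof of (11) and the removal of the horizon apply unchanged.

By the Cauchy–Schwarz inequality, $\sum_{n\in\mathcal A}\Delta_n^{-1/2}\le\sqrt{N\Gamma}$. Evaluating the integral in (11) therefore gives
$$\mathcal R_T=\widetilde{\mathcal O}\big(\Gamma+N^2\sqrt\Gamma\big).$$
Since $N^2\sqrt\Gamma\le(N^4\vee\Gamma)\wedge N^2\Gamma$, this is $\widetilde{\mathcal O}_N(\Gamma)$, which proves (5).

The gap-free evaluation of (11) gives
$$\mathcal R_T=\widetilde{\mathcal O}\Big(\sqrt{(K+|\mathcal B^\star|)T}+N|\mathcal A|^{2/3}T^{1/3}\Big).$$
The last term is of lower order in $T$ and is not displayed in [1]. It comes from the extra width of the original intervals, and it disappears when they are replaced by (4).
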